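\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\BY}{\mathbb{Y}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\QX}{Q_{\scriptscriptstyle X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\kP}{\kappa_{\mathrm{prob}}}
\newcommand{\kR}{\kappa_{\mathrm{risk}}}
\allowdisplaybreaks

\title{The Memory Cost of Adaptation in Recursive Estimation of\\ Conditional Kernel Mean Embeddings}
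\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive estimator can track a conditional kernel mean embedding at a query point with a constant number of registers, but its accuracy depends on being tuned to the unknown smoothness and dimension. Adaptive methods avoid tuning by comparing a growing number of candidates. We determine, up to constant factors, how much memory adaptation requires. Suppose that there are $q$ unknown smoothness exponents and that a conditional expectation is estimated in one pass with $S\geq C\log n$ bits. Then the best adaptive rate is the minimax rate for $n/\kappa$ observations, where $\kappa\asymp(\log n)^{q+1}/S+\log n$ in mean square and $\kappa\asymp(\log n)^{q+1}/S+\log\log n$ in probability. The lower bounds hold for all randomized algorithms. The upper bounds come from a new recursion, which also applies to Hilbert space valued outputs. For $q=1$ it has no tuning parameter, works in every separable metric space, and attains the optimal adaptive mean square rate of batch methods with a constant number of registers. For $q\geq2$ constant memory is provably insufficient: the batch rate takes of order $(\log n)^q$ bits. We illustrate the results on Euclidean spaces, Riemannian manifolds and function spaces.
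\end{abstract}

\section{Introduction}

A {\em conditional kernel mean embedding} (CKME) represents the conditional distribution of an output $Y$, given an input $X=x$, by an element $\mu_*(x)$ of a reproducing kernel Hilbert space \citep{song2009,park2020}. Optimal rates are known for batch estimators, which keep the whole sample \citep{li2022}. For data streams, \citet{tamas2023} proposed a {\em recursive} estimator on metric input spaces and studied its consistency. At a fixed $x$ it stores a single element of the Hilbert space, and for a fixed test function $g$ it estimates $\EE[g(Y)\,|\,X=x]$ with constant memory. Its bandwidths, however, are set from the dimension of the input space, and an optimal rate would also require knowing the smoothness of $\mu_*$. This raises the question studied here: can a recursion with so little memory {\em tune itself} as well as a batch method, and if not, how much memory does it need?

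\paragraph{Related works}
Recursive smoothers go back to \citet{revesz1977}, and their rates for known smoothness were studied by \citet{mokkadem2009}. \citet{lepski1990} discovered that pointwise adaptation to unknown smoothness costs a factor $\log n$ in the sample size, see also \citet{brown1996}. The smaller factor $\log\log n$ is familiar from adaptive testing \citep{spokoiny1996}. Lepski's method was carried to metric spaces by \citet{kpotufe2013}, and anisotropic classes were treated by \citet{neumann1997} and \citet{klutchnikoff2014}. Adaptive methods for streams keep one recursion for each candidate \citep{comte2020,zhang2023}, or a growing tree or expansion \citep{orabona2013,liautaud2026}. With $q$ unknown exponents there are about $(\log n)^q$ candidate bandwidths, so keeping all of them takes about $(\log n)^{q+1}$ bits, even for one query point.

The cost of adaptation has been studied under {\em communication} constraints \citep{szabo2020,cai2022}. Memory lower bounds for finding one signal among many were proved, among others, by \citet{shamir2014} and \citet{steinhardt2015}. Such arguments charge about one bit for each monitored coordinate, whereas we need to charge $\log n$ bits. The closest work in this respect is that of \citet{braverman2020}, who proved that the majority of $n$ coin tosses takes order $\log n$ bits, with extensions to several coins; see also \citet{braverman2021}. The idea that the memory has to carry information about each of $\log n$ time scales is theirs. Our algorithm borrows tensor product thresholding from \citet{donoho1994} and \citet{neumann1997}. It also borrows from sequential search the idea that a null coordinate can be dismissed quickly by a random walk \citep{feige1994,malloy2014,assadi2020}.

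\paragraph{Contributions}
The main result, Theorem \ref{thm:main} in Section 2, gives the exact order of the trade-off between memory and adaptive accuracy. To our knowledge, neither its upper nor its lower bound was known. In Section 3 we prove a thresholding inequality for one-pass algorithms and derive a recursive CKME estimator from it. With constant memory, this estimator satisfies an oracle inequality in every separable metric space and for every input distribution. In Section 4 we prove an information inequality for arbitrary finite-memory algorithms and deduce the matching lower bounds. Section 5 treats higher order smoothness, manifolds and functional inputs.

\paragraph{Applications}
Recursive estimates are useful when many conditional expectations are monitored at once, for example at a set of operating points in control or reinforcement learning. The memory needed for one query is then multiplied by the number of queries. Theorem \ref{thm:threshold} uses only second moments, so it also applies to other families of recursive estimators.

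\section{Estimation with Bounded Memory}

\subsection{Statistical Framework}

Let $(X,Y)$ take values in $\BX\times\BY$, and let $\QX$ be the distribution of $X$. Let $\ell$ be a positive definite kernel on $\BY$ with reproducing kernel Hilbert space $\CG$, whose norm is written $\norm{\cdot}$. We assume the following.
\begin{itemize}
\item[A1] {\em The observations $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of $(X,Y)$.}
\item[A2] {\em The kernel $\ell$ is measurable, $\ell(y,y)\leq1$ for all $y$, and $\CG$ is separable.}
\item[A3] {\em The space $\BX$ is the product of separable metric spaces $(\BX_i,d_i)$, $i=1,\dots,q$, and $\QX=Q_1\otimes\dots\otimes Q_q$.}
\end{itemize}
In the {\em isotropic} case, $q=1$, assumption A3 puts no restriction on $\QX$. The {\em conditional kernel mean map} is $\mu_*(z)\doteq\EE[\ell(\cdot,Y)\,|\,X=z]$. We fix a version with $\norm{\mu_*}\leq1$, and a query point $x\in\BX$. The {\em scalar case} is $\BY=[-1,1]$ with $\ell(y,y')=yy'$. Then $\CG=\RR$ and $\mu_*$ is the regression function. Estimating $\langle\mu_*(x),g\rangle$ for a given $g$ with $\norm g\leq1$ is the scalar problem with outputs $g(Y)$.

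Rates are stated under two conditions. The first is H\"older continuity with exponents $\beta\in(0,1]^q$,
\begin{equation}\label{eq:holder}
\norm{\mu_*(z)-\mu_*(z')}\,\leq\,\sum_{i=1}^q d_i(z_i,z_i')^{\beta_i}\qquad\text{for all }z,z'\in\BX.
\end{equation}
The second concerns the closed balls around $x$: for some $p_i>0$, $c_0>0$ and $C_0\geq1$,
\begin{equation}\label{eq:balls}
c_0\,r^{p_i}\,\leq\,Q_i(B(x_i,r))\,\leq\,C_0\,r^{p_i}\qquad\text{for }0<r\leq1,\ i=1,\dots,q.
\end{equation}
We write
\[
s(\beta)\doteq\sum_{i=1}^q\frac{p_i}{\beta_i},\qquad\varepsilon_n(\kappa,\beta)\doteq\Big(\frac{\kappa}{n}\Big)^{1/(2+s(\beta))}.
\]
Thus $\varepsilon_n(1,\beta)$ is the usual minimax rate for known $\beta$, and the {\em penalty} $\kappa$ is the factor lost in the sample size. Logarithms are natural unless a base is shown, and the positive constants $c,C$ may change from line to line.

\subsection{Recursive Estimators and Their Memory}

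We describe our algorithms in terms of {\em registers}, each holding an element of $\CG$, a distance or a counter. Since a real number can encode anything, lower bounds need a count of bits.

\begin{definition}\label{def:bits}
An $S$-bit algorithm has states $W_t\in\{0,1\}^S$, with $W_0$ fixed, and updates $W_t=U_t(W_{t-1},X_t,Y_t)$ for $t=1,\dots,n$. Its output is a function of $W_n$. The update and output maps are arbitrary measurable maps. They may depend on $n$, $x$, $\QX$ and on a random seed independent of the sample.
\end{definition}

The clock and the seed are not charged to the memory. Order $\log n$ bits are needed merely to write down an answer of polynomial accuracy. Hence ``constant memory'' means $S\asymp\log n$.

\subsection{The Price of Adaptation}

Consider the scalar case. Fix $\QX$ satisfying A3 and \eqref{eq:balls}, and a compact set $\CB\subseteq(0,1]^q$ with nonempty interior.

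\begin{definition}
An estimate $\mu_n(x)$ has penalty $\kappa$ in probability if
\[
\PP\big(\,|\mu_n(x)-\mu_*(x)|>\varepsilon_n(\kappa,\beta)\,\big)\leq1/10
\]
for every $\beta\in\CB$ and every distribution with marginal $\QX$ that satisfies \eqref{eq:holder}. It has penalty $\kappa$ in risk if $\EE|\mu_n(x)-\mu_*(x)|^2\leq\varepsilon_n(\kappa,\beta)^2$ for all of these. The infima of the penalties of $S$-bit algorithms are denoted by $\kP(n,S)$ and $\kR(n,S)$.
\end{definition}

\begin{theorem}\label{thm:main}
There are $C$ and $n_0$ such that, for all $n\geq n_0$ and $S\geq C\log n$,
\begin{equation}\label{eq:main}
\kR(n,S)\,\asymp\,\frac{(\log n)^{q+1}}{S}+\log n,\qquad
\kP(n,S)\,\asymp\,\frac{(\log n)^{q+1}}{S}+\log\log n.
\end{equation}
All constants depend only on $q$, $\CB$ and the parameters in \eqref{eq:balls}. The upper bounds are attained by deterministic algorithms that know neither $\CB$ nor $\QX$.
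\end{theorem}

The second terms in \eqref{eq:main} are the prices paid by batch methods, and the first terms are due to memory. For $q=1$, constant memory costs nothing in the order of the risk. For $q\geq2$ it raises the penalty from $\log n$ to $(\log n)^q$, and order $(\log n)^q$ bits are necessary and sufficient for the batch rate. In probability the corresponding amount is $(\log n)^{q+1}/\log\log n$ bits, for every $q\geq1$. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

\section{Recursive Adaptive Estimation}

\subsection{Thresholding in a Single Pass}

We first consider an abstract problem. For $k\in\NN_0^q$ call $|k|\doteq k_1+\dots+k_q$ the {\em level} of $k$. We wish to estimate a sum of coefficients $\Delta_k\in\CG$ under the following assumption.
\begin{itemize}
\item[B1] {\em For all $k\in\NN_0^q$ and $1\leq m\leq n$ there is a statistic $D_{k,m}$ of $m$ consecutive observations, computable in one pass with a bounded number of registers, such that $\EE\norm{D_{k,m}-\Delta_k}^2\leq\sigma^2\,2^{|k|}/m$. The constant $\sigma$ is known.}
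\end{itemize}
Let $J\doteq\lceil\log_2n\rceil$, $\Lambda\doteq\{k:|k|\leq J\}$ and $N\doteq(J+1)^q\geq|\Lambda|$. The algorithm uses $M\in\{1,\dots,N\}$ {\em scanners}, each working on one index at a time, and a confidence parameter $\alpha\in[1/n,1)$. Put
\begin{gather*}
w\doteq\lceil\log_2(2N^3)\rceil,\qquad V\doteq\lceil16\log N\rceil,\\
K_1\doteq4\lceil N/M\rceil+\lceil32\log(M/\alpha)\rceil,\qquad
K_2\doteq(V+1)\big\lceil w(J+1)^{q-1}/M\big\rceil.
\end{gather*}
Since $(V+1)w\leq C_qJ$, we have
\begin{equation}\label{eq:K}
K\doteq K_1+K_2+1\,\leq\,C_q\Big(\frac{(\log n)^q}{M}+\log\log n+\log\frac1\alpha\Big).
\end{equation}
The stream is cut into $K$ {\em blocks} of length $b\doteq\lfloor n/K\rfloor$. Throughout this section $n\geq n_0(q)$, so that $b\geq N$. Let
\[
\lambda_j\doteq\sigma\sqrt{2^j/b}.
\]
A block is {\em quiet} for $k$ if the statistic computed from it satisfies $\norm{D_{k,b}}\leq3\lambda_{|k|}$. The estimate $\widehat\theta$ starts at $0$ and is built in three phases.

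\begin{enumerate}
\item {\em Descent ($K_1$ blocks).} List $\Lambda$ by nonincreasing level, and deal the list cyclically to the scanners. A scanner takes its indices in this order, and starts each with a counter at $0$. After a block, the counter goes up by one if the block was quiet for the current index, and down by one otherwise. When it reaches $1$, the index is {\em cleared} and the scanner takes its next index. At the end, let $\widehat\jmath$ be the highest level held by a scanner, with $\widehat\jmath=-1$ if all indices were cleared.

\item {\em Voting ($K_2$ blocks).} The indices with $\widehat\jmath-w<|k|\leq\widehat\jmath$, of which there are at most $w(J+1)^{q-1}$, are dealt to the scanners. Each index receives $V+1$ blocks. It is {\em kept} if fewer than half of the first $V$ are quiet. In that case the statistic $D_{k,b}$ of its last block is added to $\widehat\theta$.

\item {\em Remainder (one block).} The indices with $|k|\leq\widehat\jmath-w$ are processed one after another. Each receives $m=\lfloor b/N\rfloor$ observations, and $D_{k,m}$ is added to $\widehat\theta$.
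\end{enumerate}
The lists are determined by $n$, $M$ and $\widehat\jmath$, so they are not stored. The algorithm keeps $\widehat\theta$, $\widehat\jmath$, and an index, a counter and a running statistic for each scanner. This is $O(M)$ registers.

\begin{theorem}\label{thm:threshold}
Assume A1 and B1. Let $j\in\{0,\dots,J\}$ be such that $\norm{\Delta_k}\leq\lambda_{|k|}$ for all $k\in\Lambda$ with $|k|>j$. Then the event $E\doteq\{\widehat\jmath\leq j\}$ has probability at least $1-\alpha$, and
\[
\EE\bigg[\Big\|\widehat\theta-\sum_{|k|\leq j}\Delta_k\Big\|^2\,\BI(E)\bigg]^{1/2}\leq\,2\lambda_j+13\sum_{|k|\leq j}\min\big\{\norm{\Delta_k},\lambda_{|k|}\big\}.
\]
\end{theorem}

A fixed-length test of confidence $1-\alpha$ for each index would need about $(N/M)\log(1/\alpha)$ blocks. The descent replaces this product by a sum. Each of its tests has constant confidence, and a false alarm only delays a scanner.

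\begin{proof}
Let $\pi_k$ be the probability that a block is quiet for $k$. By Chebyshev's inequality,
\begin{equation}\label{eq:quiet}
\pi_k\geq\frac34\ \text{ if }\norm{\Delta_k}\leq\lambda_{|k|},\qquad
\pi_k\leq\frac{4\lambda_{|k|}^2}{\norm{\Delta_k}^2}\leq\frac19\ \text{ if }\norm{\Delta_k}\geq6\lambda_{|k|}.
\end{equation}
Fix a scanner. Let $\zeta_t$ be the step of its counter in block $t$ as long as it holds an index of level above $j$, and let $\zeta_t=1$ afterwards. Given the past, $\zeta_t$ has mean at least $1/2$. If the scanner still holds such an index at the end of the descent, then $\sum_t\zeta_t$ is the number of indices it has cleared plus its nonpositive counter. This is at most $\lceil N/M\rceil\leq K_1/4$. By Lemma \ref{lem:azuma}, this has probability at most $e^{-K_1/32}\leq\alpha/M$. A union bound gives $\PP(E)\geq1-\alpha$.

On $E$ we have
\begin{equation}\label{eq:split}
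\widehat\theta-\sum_{|k|\leq j}\Delta_k=\Big(\widehat\theta-\sum_{|k|\leq\widehat\jmath}\Delta_k\Big)-\sum_{\widehat\jmath<|k|\leq j}\Delta_k .
\end{equation}
Every index in the last sum has been cleared. The counter of index $k$ is a random walk started at a stopping time, with upward probability $\pi_k$. If $\pi_k<1/2$, it ever reaches $1$ with probability at most $\pi_k/(1-\pi_k)$. Hence \eqref{eq:quiet} gives, for all $k$,
\[
\norm{\Delta_k}\;\PP(k\text{ is cleared})^{1/2}\leq6\min\big\{\norm{\Delta_k},\lambda_{|k|}\big\}.
\]
By Minkowski's inequality, the last sum in \eqref{eq:split} has $L_2$ norm at most $6\sum_{|k|\leq j}\min\{\norm{\Delta_k},\lambda_{|k|}\}$ on $E$. Lemma \ref{lem:vote} bounds the other term and completes the proof.
\end{proof}

\begin{lemma}\label{lem:vote}
Conditionally on the observations of the descent, the $L_2$ norm of $\widehat\theta-\sum_{|k|\leq\widehat\jmath}\Delta_k$ is at most $2\lambda_{\widehat\jmath}+7\sum_{|k|\leq\widehat\jmath}\min\{\norm{\Delta_k},\lambda_{|k|}\}$.
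\end{lemma}

\begin{proof}
Consider an index of the voting phase and write $\lambda=\lambda_{|k|}$. Its last block is independent of its votes, so its error has $L_2$ norm at most
\[
\lambda\,\PP(\text{kept})^{1/2}+\norm{\Delta_k}\,\PP(\text{not kept})^{1/2}.
\]
If $\norm{\Delta_k}\leq\lambda$, then $\PP(\text{kept})\leq e^{-V/8}\leq N^{-2}$ by Lemma \ref{lem:azuma}, and the bound is at most $\lambda/N+\norm{\Delta_k}$. If $\lambda<\norm{\Delta_k}<6\lambda$, it is at most $7\lambda$. If $\norm{\Delta_k}\geq6\lambda$, then $\PP(\text{not kept})\leq2\pi_k$ by Markov's inequality, and by \eqref{eq:quiet} the bound is at most $4\lambda$. The terms $\lambda/N$ add up to at most $\lambda_{\widehat\jmath}$.

In the last phase $m\geq b/(2N)$, so its total error is at most $N\sigma(2^{\widehat\jmath-w}\,2N/b)^{1/2}\leq\lambda_{\widehat\jmath}$.
\end{proof}

\subsection{Recursive Estimation of the Conditional Kernel Mean Map}

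We now construct statistics that satisfy B1 without any knowledge of $\QX$. A {\em local draw} of index $k$ has two steps.
\begin{enumerate}[label=(\roman*)]
\item Read $2^{\max_ik_i}+2$ observations. For each $i$, let $\rho_i$ be the third smallest of the distances between $x_i$ and the $i$th coordinates of the first $2^{k_i}+2$ inputs.
\item Wait for the next observation whose input lies in $\prod_iB(x_i,\rho_i)$, and return its feature $\ell(\cdot,Y)$.
\end{enumerate}
A draw stores $3q$ distances and a counter. The distribution of $\rho_i$ depends only on $i$ and $k_i$, and we write $\rho_{i,k_i}$ when the resolution matters. By A3 the radii are independent. Hence a draw has mean
\begin{equation}\label{eq:theta}
\theta_k\doteq\int\mu_*\dd(A_{1,k_1}\otimes\dots\otimes A_{q,k_q}),\qquad A_{i,l}\doteq\EE\big[\,Q_i(\,\cdot\,|\,B(x_i,\rho_{i,l}))\,\big].
\end{equation}
Let $c_q\doteq3+\sqrt{2\cdot3^q}$ and $r\doteq\lfloor m/(2c_q2^{|k|})\rfloor$. Let $T_{k,m}$ be the average of $r$ successive draws if $r\geq1$ and they finish within $m$ observations. Otherwise let $T_{k,m}\doteq0$. Define the mixed differences
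\begin{equation}\label{eq:mixed}
\Delta_k\doteq\sum_{e\in\{0,1\}^q}(-1)^{|e|}\,\theta_{k-e},\qquad D_{k,m}\doteq\sum_{e\in\{0,1\}^q}(-1)^{|e|}\,T_{k-e,m}.
\end{equation}
Here the terms with a negative coordinate are zero, and the averages run in parallel on the same observations.

\begin{lemma}\label{lem:draw}
Under A1--A3, the statistics \eqref{eq:mixed} satisfy B1 with $\sigma=2^q\sqrt{8c_q}$.
\end{lemma}

\begin{proof}
By the quantile transform, $Q_i(B(x_i,\rho_i))$ is stochastically at least the third smallest of $2^{k_i}+2$ uniform variables, also when there are ties. Therefore
\[
\EE\big[Q_i(B(x_i,\rho_i))^{-2}\big]\leq(2^{k_i}+2)(2^{k_i}+1)/2\leq3\cdot4^{k_i}.
\]
Given the radii, the waiting time in step (ii) is geometric with parameter $\prod_iQ_i(B(x_i,\rho_i))$. Its second moment is thus at most $2\cdot3^q4^{|k|}$, and the duration of a draw has $L_2$ norm at most $c_q2^{|k|}$.

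Successive draws are i.i.d. If $r\geq1$, their total duration has mean at most $m/2$. By Chebyshev's inequality it exceeds $m$ with probability at most $r(2c_q2^{|k|}/m)^2\leq1/r$. The features and $\theta_k$ have norm at most $1$, so
\[
\EE\norm{T_{k,m}-\theta_k}^2\leq2/r\leq8c_q2^{|k|}/m.
\]
If $r=0$, the right-hand side exceeds $1$ and the bound is trivial. Minkowski's inequality gives the claim.
\end{proof}

Our estimate $\mu_n(x)$ is the output $\widehat\theta$ of Section 3.1 for these statistics, projected onto the unit ball of $\CG$. The projection does not increase the distance from $\mu_*(x)$. We first state what a single scanner achieves in an arbitrary metric space.

\begin{theorem}\label{thm:oracle}
Assume A1--A3 with $q=1$, and take $M=1$ and $\alpha=1/n$. Let $\omega(r)\doteq\sup_{z\in B(x,r)}\norm{\mu_*(z)-\mu_*(x)}$, and let $\rho_k$ be the distance from $x$ to the third nearest of $2^k+2$ inputs. Then $\mu_n(x)$ uses a constant number of registers and of operations per observation, and for an absolute constant $C$,
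\[
\EE\big[\norm{\mu_n(x)-\mu_*(x)}^2\big]^{1/2}\leq\,C\,\inf_{k\geq0}\bigg\{\EE\,\omega(\rho_k)+\sqrt{\frac{2^k\log n}{n}}\bigg\}.
\]
\end{theorem}

No condition on small balls, smoothness or local compactness is made here.

\begin{proof}
The sequence $a(k)\doteq\EE\,\omega(\rho_k)$ is nonincreasing, and $\norm{\theta_k-\mu_*(x)}\leq a(k)\leq2$. Let $j\geq0$ be the smallest integer with $2a(j)\leq\lambda_j$. Then $j\leq J$, because $\lambda_J\geq\sigma\geq4$. For $k>j$ we have $\norm{\Delta_k}\leq2a(j)\leq\lambda_k$, so Theorem \ref{thm:threshold} applies. Since $\sum_{k\leq j}\Delta_k=\theta_j$ and $\sum_{k\leq j}\lambda_k\leq4\lambda_j$, the error on $E$ has $L_2$ norm at most $55\lambda_j$. The complement of $E$ contributes at most $2/\sqrt n$.

For $k\geq j$ we have $\lambda_j\leq\lambda_k$. For $k<j$ we have $\lambda_j=\sqrt2\lambda_{j-1}<2\sqrt2\,a(k)$. Finally, $\lambda_k^2\leq C2^k(\log n)/n$ by \eqref{eq:K}.
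\end{proof}

\begin{theorem}\label{thm:rate}
Assume A1--A3, \eqref{eq:holder} and the lower bound in \eqref{eq:balls}. For all $M$ and $\alpha$ there is an event $E$ with $\PP(E)\geq1-\alpha$ and
\[
\EE\big[\norm{\mu_n(x)-\mu_*(x)}^2\,\BI(E)\big]^{1/2}\leq\,C\,\varepsilon_n(K,\beta).
\]
The constant depends only on $q$, $c_0$, $(p_i)$ and $\beta$, and is bounded for $\beta$ in compact subsets of $(0,1]^q$.
\end{theorem}

\begin{proof}
If $\Gamma$ is binomial with parameters $m$ and $u$, then $\PP(\Gamma\leq2)\leq4\,\EE\,2^{-\Gamma}\leq4e^{-mu/2}$. Hence
\begin{equation}\label{eq:tail}
\PP(\rho_{i,l}>r)\leq4\exp\big(-2^{l-1}Q_i(B(x_i,r))\big).
\end{equation}
Let $\gamma_i\doteq\beta_i/p_i$. Integrating \eqref{eq:tail} and using \eqref{eq:balls}, we get
\begin{equation}\label{eq:bias}
a_i(l)\doteq\EE\min\{2,\rho_{i,l}^{\beta_i}\}\leq\int_0^1\PP(\rho_{i,l}>u^{1/\beta_i})\dd u+\PP(\rho_{i,l}>1)\leq C\,2^{-l\gamma_i}.
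\end{equation}
By \eqref{eq:theta}, $\Delta_k$ is the integral of $\mu_*$ against $\bigotimes_i(A_{i,k_i}-A_{i,k_i-1})$, where $A_{i,-1}\doteq0$. If $k_i\geq1$, this signed measure annihilates the function obtained from $\mu_*$ by setting $z_i=x_i$. Subtracting that function gives $\norm{\Delta_k}\leq2^{q-1}(a_i(k_i)+a_i(k_i-1))$. Since also $\norm{\Delta_k}\leq2^q$ for all $k$,
\begin{equation}\label{eq:decay}
\norm{\Delta_k}\leq C\min_i2^{-k_i\gamma_i}.
\end{equation}
So $\sum_k\Delta_k$ converges absolutely. Its partial sums over boxes are the $\theta_k$, and $\norm{\theta_k-\mu_*(x)}\leq\sum_ia_i(k_i)$. Therefore $\sum_k\Delta_k=\mu_*(x)$.

For $|k|>J$ we have $\norm{\Delta_k}\leq2^q\leq\lambda_{|k|}$. Let $j\in\{0,\dots,J\}$ be the smallest integer such that $\norm{\Delta_k}\leq\lambda_{|k|}$ whenever $|k|>j$, and put
\[
\Sigma\doteq\sum_{k\in\NN_0^q}\min\big\{\norm{\Delta_k},\lambda_{|k|}\big\}.
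\]
If $j>0$, one term of $\Sigma$ equals $\lambda_j$. Hence $\lambda_j\leq\lambda_0+\Sigma$. By Theorem \ref{thm:threshold}, and adding the omitted coefficients of level above $j$, the error on $E$ has $L_2$ norm at most $2\lambda_0+15\Sigma$.

Let $\varepsilon\doteq b^{-1/(2+s(\beta))}\leq2\varepsilon_n(K,\beta)$ and $k_i^*\doteq\log_2(1/\varepsilon)/\gamma_i$. With $y=k-k^*$ we have $2^{-k_i\gamma_i}=\varepsilon2^{-y_i\gamma_i}$ and $\lambda_{|k|}=\sigma\varepsilon\,2^{(y_1+\dots+y_q)/2}$. Thus
\[
\Sigma\leq C\varepsilon\sum_{y\in\ZZ^q-k^*}2^{-F(y)},\qquad F(y)\doteq\max\big\{\gamma_1y_1,\dots,\gamma_qy_q,\,-(y_1+\dots+y_q)/2\big\}.
\]
The function $F$ is continuous, positively homogeneous and positive away from $0$. So $F(y)\geq c\norm{y}_2$, uniformly for $\beta$ in a compact set, and $\Sigma\leq C\varepsilon$. As $\lambda_0\leq\sigma\varepsilon$, the proof is complete.
\end{proof}

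\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
By Lemma \ref{lem:bits} in Appendix A, Theorem \ref{thm:rate} holds in the scalar case for an algorithm with at most $C_qM\log n$ bits. Take $M=\min\{N,\lfloor S/(C_q\log n)\rfloor\}$. By \eqref{eq:K},
\[
K\leq C\big((\log n)^{q+1}/S+\log\log n+\log(1/\alpha)\big).
\]
For $\kP$, take $\alpha=1/20$ and use Markov's inequality on $E$. For $\kR$, take $\alpha=1/n$, so that the complement of $E$ adds at most $4/n$ to the risk. Since $s(\beta)$ is bounded on $\CB$, a constant factor in the error changes the penalty only by a constant factor.
\end{proof}

\begin{remark}
The sample size need not be known. One can restart the algorithm on consecutive stretches of length $2,4,8,\dots$ and report the result of the last completed stretch. This takes one more register and changes only the constants.
\end{remark}

\section{Lower Bounds}

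\subsection{An Information Inequality for Recursive Algorithms}

In this section $Y\in\{-1,1\}$, and $N$ denotes the number of alternatives in a testing problem. Under $\PP_0$, the input has distribution $\QX$ and $Y$ is an independent fair sign. Given measurable $f_1,\dots,f_N:\BX\to[-1,1]$, let the observations under $\PP_j$ have density $1+yf_j(z)$ with respect to their distribution under $\PP_0$. Then $f_j$ is the regression function under $\PP_j$. Write $f\doteq(f_1,\dots,f_N)$.

\begin{theorem}\label{thm:info}
Let $v,B>0$, let $S,L_0,R$ be positive integers and let $L\doteq2^{R-1}L_0$. Assume that:
\begin{enumerate}[label=(\roman*)]
\item $\EE\langle u,f(X)\rangle^2\leq v\norm u_2^2$ for all $u\in\RR^N$.
\item $\norm{f(z)}_2\leq B$ for all $z\in\BX$.
\item $L_0v\geq10B^2S$ and $L\leq\min\{n,1/v\}$.
\end{enumerate}
Then every event $A$ determined by the output of an $S$-bit algorithm satisfies
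\[
\frac1N\sum_{j=1}^N\PP_j(A)\,\geq\,\frac12\,\PP_0(A)-3840\,\frac{nvS}{NR}-40\,nLv^2 .
\]
\end{theorem}

By condition (i), $nv$ bounds the signal-to-noise ratio of the whole sample in every direction. Conditions (ii) and (iii) provide $R$ dyadic window lengths on which the scores behave like Gaussian vectors and the likelihood ratios are almost linear. When the last term is small, detection requires $nv\gtrsim NR/S$. In other words, $S$ bits can monitor only about $S/R$ directions.

\begin{proof}
The inequality is linear in the probabilities, so we may fix the seed. Extend the observations to all $t\in\ZZ$, and put $W_t\doteq W_0$ for $t<0$ and $W_t\doteq W_n$ for $t>n$. In this proof and in Lemmas \ref{lem:scales} and \ref{lem:window}, expectations and entropies are under $\PP_0$. Let $L_r\doteq2^rL_0$ for $0\leq r<R$. For an interval $I$ of integers define
\[
\xi_I\doteq\sum_{t\in I}Y_tf(X_t)\in\RR^N,\qquad Z_{j,I}\doteq\prod_{t\in I}\big(1+Y_tf_j(X_t)\big).
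\]
The terms in the expansion of the product are orthogonal. As $\EE f_j(X)^2\leq v$, for $|I|\leq L$ we get
\[
\EE\big(Z_{j,I}-1-(\xi_I)_j\big)^2\leq e^{|I|v}-1-|I|v\leq|I|^2v^2.
\]
Put
\begin{align*}
\eta_{j,r,t}&\doteq\EE\big[Z_{j,(t-L_r,t]}-1\,\big|\,W_{t-L_r},W_t\big],\\
u_r(t)&\doteq\EE\Big[\big\|\EE\big[\xi_{(t-L_r,t]}\,\big|\,W_{t-L_r},W_t\big]\big\|_2^2\Big]^{1/2}.
\end{align*}
By Jensen's inequality,
\begin{equation}\label{eq:eta}
\sum_{j=1}^N\EE\,\eta_{j,r,t}^2\leq2u_r(t)^2+2NL_r^2v^2.
\end{equation}

Fix $j$, $r$ and a residue $o$ modulo $L_r$. Let $\mathcal T$ be the set of times $t\equiv o$ with $1\leq t<n+L_r$. The windows $(t-L_r,t]$, $t\in\mathcal T$, are consecutive and cover $\{1,\dots,n\}$. So $(W_t)_{t\in\mathcal T}$ is a Markov chain that starts from $W_0$ and ends in $W_n$. The observations of a window are independent of the state before it. Therefore the transition probabilities under $\PP_j$ are those under $\PP_0$ multiplied by $1+\eta_{j,r,t}$. The likelihood ratio of the chain is $\prod_{t\in\mathcal T}(1+\eta_{j,r,t})$, and the $\eta_{j,r,t}$ are martingale differences under $\PP_0$.

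Let $\delta_{j,r,o}\doteq\sum_{t\in\mathcal T}\EE\,\eta_{j,r,t}^2$. By the inequalities of Chebyshev and Markov, outside an event of $\PP_0$-probability at most $20\,\delta_{j,r,o}$ we have both $|\sum_t\eta_{j,r,t}|\leq1/4$ and $\sum_t\eta_{j,r,t}^2\leq1/4$. Since $\log(1+\eta)\geq\eta-\eta^2$ for $|\eta|\leq1/2$, the likelihood ratio is then at least $e^{-1/2}>1/2$. Consequently,
\begin{equation}\label{eq:change}
\PP_j(A)\geq\tfrac12\,\PP_0(A)-10\,\delta_{j,r,o}.
\end{equation}
We average \eqref{eq:change} over $o$, then over $j$ and $r$. By \eqref{eq:eta} and Lemma \ref{lem:scales}, the average of $\delta_{j,r,o}$ is at most
\[
\frac1{NR}\sum_{t=1}^{2n}\sum_{r=0}^{R-1}\Big(\frac{2u_r(t)^2}{L_r}+2NL_rv^2\Big)\leq384\,\frac{nvS}{NR}+4nLv^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scales}
Under the conditions of Theorem \ref{thm:info}, $\sum_{r=0}^{R-1}u_r(t)^2/L_r\leq96\,vS$ for every $t$.
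\end{lemma}

\begin{proof}
Fix $t$ and omit it from $u_r(t)$. Let $H_r\doteq H(W_t\,|\,W_{t-L_r})$ be the conditional Shannon entropy, so $H_r\leq S$. Put $L_{-1}=H_{-1}=u_{-1}=0$. Split $(t-L_r,t]$ into the older part $I=(t-L_r,t-L_{r-1}]$ and the newer part $I'=(t-L_{r-1},t]$.

Given $W_{t-L_{r-1}}$, the pair $(\xi_{I'},W_t)$ is independent of $W_{t-L_r}$. Hence
\[
\EE[\xi_{I'}\,|\,W_{t-L_r},W_{t-L_{r-1}},W_t]=\EE[\xi_{I'}\,|\,W_{t-L_{r-1}},W_t].
\]
By Jensen's inequality, $\EE[\xi_{I'}\,|\,W_{t-L_r},W_t]$ has $L_2$ norm at most $u_{r-1}$. So $u_r\leq u_{r-1}+z_r$, where $z_r$ is the $L_2$ norm of $\EE[\xi_I\,|\,W_{t-L_r},W_t]$. By Lemma \ref{lem:window},
\[
z_r^2\leq4L_rv\,(H_r-H_{r-1})+20B^2S^2.
\]
We have $u_0\leq z_0$. For $r\geq1$, the inequality $u_r^2\leq\frac32u_{r-1}^2+3z_r^2$ gives
\[
\frac{u_r^2}{L_r}\leq\frac34\,\frac{u_{r-1}^2}{L_{r-1}}+\frac{3z_r^2}{L_r}.
\]
We sum over $r$. The entropies telescope, and condition (iii) yields
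\[
\sum_r\frac{u_r^2}{L_r}\leq12\sum_r\frac{z_r^2}{L_r}\leq48\,vS+\frac{480B^2S^2}{L_0}\leq96\,vS.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:window}
Under conditions (i) and (ii) of Theorem \ref{thm:info}, for all $t_0<t_1\leq t$ and $I=(t_0,t_1]$,
\[
\EE\big\|\EE[\xi_I\,|\,W_{t_0},W_t]\big\|_2^2\leq4|I|v\,\big(H(W_t\,|\,W_{t_0})-H(W_t\,|\,W_{t_1})\big)+20B^2S^2.
\]
\end{lemma}

\begin{proof}
Let $O_I$ denote the observations in $I$, which are independent of $W_{t_0}$. Let $D$ be the Kullback--Leibler divergence of the conditional distribution of $O_I$, given $(W_{t_0},W_t)$, from its unconditional distribution. Then $\EE D$ is the mutual information of $O_I$ and $W_t$ given $W_{t_0}$. The pair $(W_{t_0},O_I)$ determines $W_{t_1}$ and affects $W_t$ only through it, so
\[
\EE D=H(W_t\,|\,W_{t_0})-H(W_t\,|\,W_{t_1}).
\]
Let $P(w'|w)$ be the transition probability from $W_{t_0}$ to $W_t$. The conditional distribution of $O_I$ has density at most $1/P(W_t|W_{t_0})$, so $D\leq\log(1/P(W_t|W_{t_0}))$. There are $2^S$ states, hence $\PP_0(D>S+y)\leq e^{-y}$ for $y\geq0$. This gives $\EE D^2\leq S^2+2S+2\leq5S^2$.

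For $\norm u_2\leq1/B$ we have $\EE\cosh\langle u,f(X)\rangle\leq1+v\norm u_2^2$, and so $\log\EE\,e^{\langle u,\xi_I\rangle}\leq|I|v\norm u_2^2$. By Lemma \ref{lem:dv},
\[
\big\|\EE[\xi_I\,|\,W_{t_0},W_t]\big\|_2\leq\inf_{0<y\leq1/B}\Big(\frac Dy+|I|vy\Big)\leq\max\big\{2\sqrt{|I|vD},\,2BD\big\}.
\]
Squaring and taking expectations proves the lemma.
\end{proof}

\subsection{Lower Bounds on the Penalty}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Suppose that an $S$-bit estimate has penalty $\kappa$ in probability. We may assume $1\leq\kappa\leq(\log n)^{q+1}$. Indeed, a larger $\kappa$ satisfies the claimed bounds, and a smaller one can be raised to $1$, which the proof excludes for large $n$. Let $\bar s\doteq\max_\CB s$ and $\kappa'\doteq3^{2+\bar s}\kappa$.

{\em The alternatives.} For $k\in\ZZ^q$ with positive coordinates define
\[
h_{k,i}\doteq2^{-k_i/p_i},\qquad\epsilon_k\doteq\sqrt{\kappa'2^{|k|}/n},\qquad f_k(z)\doteq\epsilon_k\prod_{i=1}^q\Big(1-\frac{d_i(z_i,x_i)}{h_{k,i}}\Big)_+ .
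\]
Let $\beta_i(k)$ solve $h_{k,i}^{\beta_i(k)}=\epsilon_k$, that is,
\begin{equation}\label{eq:betak}
\beta_i(k)=\frac{p_i\,(\log_2n-|k|-\log_2\kappa')}{2k_i}.
\end{equation}
If $\beta(k)\in(0,1]^q$, then $f_k$ satisfies \eqref{eq:holder} with $\beta(k)$, because $\min\{1,y\}\leq y^{\beta_i(k)}$ for $y\geq0$. Moreover $2^{|k|}=\epsilon_k^{-s(\beta(k))}$, so
\begin{equation}\label{eq:height}
f_k(x)=\epsilon_k=\varepsilon_n(\kappa',\beta(k)).
\end{equation}

Choose interior points $\beta^+,\beta^\circ$ of $\CB$ with $s(\beta^+)<s(\beta^\circ)$, and an open neighbourhood $\mathcal O\subseteq\CB$ of $\beta^\circ$ with $\inf_{\mathcal O}s>s(\beta^+)$. The continuous map $y\mapsto\big(p_i(1-\sum_ly_l)/(2y_i)\big)_i$ takes the value $\beta^\circ$ at the point with coordinates $p_i/(\beta_i^\circ(2+s(\beta^\circ)))$. So it maps a small closed cube around this point into $\mathcal O$. Let $\mathcal K$ be the set of $k$ for which $k/\log_2n$ lies in this cube. Then
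\[
N\doteq|\mathcal K|\asymp(\log n)^q,
\]
and by \eqref{eq:betak} we have $\beta(k)\in\mathcal O$ for all $k\in\mathcal K$ when $n$ is large. With $\gamma\doteq1/(3+\bar s)$, it follows from \eqref{eq:height} that
\begin{equation}\label{eq:sep}
3\,\varepsilon_n(\kappa,\beta(k))\leq\epsilon_k\leq n^{-\gamma},\qquad\varepsilon_n(\kappa,\beta^+)\leq n^{-c}\,\epsilon_k\qquad(k\in\mathcal K).
\end{equation}
Let $A\doteq\{|\mu_n(x)|\leq\min_{k\in\mathcal K}\epsilon_k/2\}$. The zero function satisfies \eqref{eq:holder} with $\beta^+$. Hence \eqref{eq:sep} gives
\begin{equation}\label{eq:test}
\PP_0(A)\geq9/10,\qquad\PP_k(A)\leq1/10\quad\text{for all }k\in\mathcal K.
\end{equation}
By A3 and \eqref{eq:balls}, the Gram matrix $G_{k,k'}\doteq\EE[f_k(X)f_{k'}(X)]$ satisfies
\[
0\leq G_{k,k'}\leq\epsilon_k\epsilon_{k'}\prod_iC_02^{-\max\{k_i,k_i'\}}=\frac{C_0^q\kappa'}{n}\prod_i2^{-|k_i-k_i'|/2}.
\]
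Its row sums, and therefore its eigenvalues, are at most $v\doteq(6C_0)^q\kappa'/n$.

{\em The memory term.} If $S>(\log n)^{q+1}$, there is nothing to prove. Otherwise apply Theorem \ref{thm:info} with $B^2=Nn^{-2\gamma}$, $L_0=\lceil n^{1-3\gamma/2}\rceil$ and the largest $R$ for which $L\leq n^{1-\gamma}$. The quantities $N$, $S$ and $nv\geq1$ are bounded by powers of $\log n$. So for large $n$ conditions (i)--(iii) hold, $R\geq c\log n$, and $40nLv^2\leq1/20$. By \eqref{eq:test}, we obtain $3840\,nvS/(NR)\geq3/10$. Thus
\[
\kappa\geq c\,NR/S\geq c\,(\log n)^{q+1}/S.
\]

{\em The statistical terms.} These follow by the classical second moment arguments. The likelihood ratio $\bar Z$ of $N^{-1}\sum_k\PP_k$ with respect to $\PP_0$, for the whole sample, satisfies
\[
\EE_0(\bar Z-1)^2=\frac1{N^2}\sum_{k,k'}\big((1+G_{k,k'})^n-1\big)\leq\frac1{N^2}\sum_{k,k'}\frac{G_{k,k'}}{v}\,e^{nv}\leq\frac{e^{nv}}{N}.
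\]
Here we used the convexity of $y\mapsto e^{ny}-1$ on $[0,v]$. By \eqref{eq:test}, the left-hand side is at least $(4/5)^2$. So $\kappa\geq c\log N\geq c\log\log n$, which completes the bound on $\kP$.

An estimate with penalty $\widetilde\kappa$ in risk has penalty $\kappa=10^{1+\bar s/2}\,\widetilde\kappa$ in probability, so all of the above applies to it. In addition, \eqref{eq:sep} and Markov's inequality give $\PP_0(A^c)\leq4n^{-2c}$. By the Cauchy--Schwarz inequality,
\[
(9/10)^2\leq\PP_k(A^c)^2\leq(1+G_{k,k})^n\,\PP_0(A^c)\leq4e^{nv}n^{-2c}.
\]
Hence $\kappa\geq c\log n$, which completes the bound on $\kR$.
\end{proof}

\section{Demonstrative Applications}

We consider the three kinds of input space studied by \citet{tamas2023}.

\subsection{Euclidean Spaces}

In a Euclidean space the trade-off holds for all orders of smoothness. A univariate function is called $\beta$-H\"older if its derivative of order $l=\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-l$ and constant $1$.

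\begin{corollary}
Let $\QX$ be uniform on $[-1,1]^q$, so that $p_i=1$, let $x=0$, and let $\CB\subseteq(0,\bar\beta]^q$ be compact with nonempty interior. Replace \eqref{eq:holder} by the condition that $\mu_*$ is $\beta_i$-H\"older in its $i$th variable, for each $i$ and all values of the other variables. Then \eqref{eq:main} holds.
\end{corollary}

\begin{proof}
Let $\psi$ be bounded and supported on $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,\lceil\bar\beta\rceil$. In \eqref{eq:theta} let $A_{i,l}$ be the signed measure with density $2^l\psi(2^l\,\cdot)$. Let $T_{k,m}$ be the sample mean of $2^qY\prod_i2^{k_i}\psi(2^{k_i}X^{(i)})$, where $X^{(i)}$ is the $i$th coordinate of $X$. It has mean $\theta_k$ and variance at most $C2^{|k|}/m$. So B1 holds for a large $\sigma$, also if the summands and the means are rounded to multiples of $1/n$, and then each register has $O(\log n)$ bits. By Taylor's formula, integrating the $i$th variable against $A_{i,l}$ differs from setting it to $0$ by at most $C2^{-l\beta_i}$. The $A_{i,l}$ have bounded total variation. This gives \eqref{eq:decay} and $\sum_k\Delta_k=\mu_*(0)$, and the rest of the upper bound is unchanged.

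For the lower bound, take a smooth $\varphi\geq0$ supported on $[-1,1]$, with $\varphi(0)>0$ and all derivatives of orders $0,\dots,\lceil\bar\beta\rceil$ bounded by $1/2$. The function $f_k(z)\doteq\epsilon_k\prod_i\varphi(z_i/h_{k,i})$ has smoothness $\beta(k)$, and the bound on the Gram matrix is the same. Since $f_k(0)=\varphi(0)^q\epsilon_k$, we replace $3$ by $3\varphi(0)^{-q}$ in $\kappa'$ and multiply the threshold in $A$ by $\varphi(0)^q$. The proof of Section 4.2 then applies.
\end{proof}

\subsection{Riemannian Manifolds}

Suppose that each $\BX_i$ is a connected $p_i$-dimensional Riemannian manifold, and that $Q_i$ has a density bounded away from $0$ and $\infty$ near $x_i$. Then \eqref{eq:balls} holds, and Theorem \ref{thm:main} applies with algorithms that do not know the dimensions. For the Bochner $L_2$ risk we can dispense with all conditions on $\QX$.

\begin{corollary}\label{cor:cover}
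Assume A1--A3 with $q=1$, and \eqref{eq:holder}. Suppose that for $0<r\leq1$ the space $\BX$ can be partitioned into at most $C_1r^{-p}$ Borel sets of diameter at most $r$, where $p>2\beta$. Then, for every $\QX$, the estimator of Theorem \ref{thm:oracle} satisfies
\[
\EE\int_\BX\norm{\mu_n(x)-\mu_*(x)}^2\dd\QX(x)\leq C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+p)},
\]
where $C$ depends only on $C_1$, $p$ and $\beta$.
\end{corollary}

\begin{proof}
A cell $A$ of the partition is contained in $B(x,r)$ for each $x\in A$. By \eqref{eq:tail},
\[
\int\PP(\rho_k>r)\dd\QX(x)\leq\sum_A4\,\QX(A)\,e^{-2^{k-1}\QX(A)}\leq3C_12^{-k}r^{-p}.
\]
Since $\omega(r)^2\leq4\min\{1,r^{2\beta}\}$ and $p>2\beta$, we obtain
\[
\int\EE\,\omega(\rho_k)^2\dd\QX(x)\leq4\int_0^1\min\big\{1,3C_12^{-k}y^{-p/(2\beta)}\big\}\dd y\leq C2^{-2k\beta/p}.
\]
Now use Theorem \ref{thm:oracle} with $2^k\asymp(n/\log n)^{p/(2\beta+p)}$.
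\end{proof}

The partition condition holds for every compact $p$-dimensional Riemannian manifold.

\subsection{Function Spaces}

\citet[Section 4.3]{tamas2023} consider the linear combinations of $m$ translates of a Sobolev function, with bounded coefficients and shifts. They show that this subset of $L_2(\RR)$ is a Lipschitz image of a cube in $\RR^{2m}$. Hence, for $m>\beta$, Corollary \ref{cor:cover} applies with $p=2m$, and the estimator does not need to know $m$.

Theorem \ref{thm:oracle} also covers infinite-dimensional inputs. Suppose that $\omega(r)\leq r^\beta$ and $\QX(B(x,r))\geq\exp(-C_2r^{-a})$ for small $r$. Take $2^k\asymp\sqrt n$ and $r=(4C_2/\log n)^{1/a}$ in \eqref{eq:tail}. The ball then has probability at least $n^{-1/4}$, and the root mean square error is $O((\log n)^{-\beta/a})$.

\section{Discussion}

We have determined the order of the price of pointwise adaptation for every amount of memory above a constant number of registers. Both bounds have the same interpretation. There are about $(\log n)^q$ bandwidths to examine, and following one of them at full precision takes about $\log n$ bits. An $S$-bit algorithm can therefore give a typical bandwidth only a fraction $S/(\log n)^{q+1}$ of the stream. Sequential testing makes this loss add to the statistical price instead of multiplying it. In the isotropic case with constant memory, both are of order $\log n$ for the mean square error. This is why a recursive CKME estimator can be free of tuning and still match batch methods.

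The results concern bounded kernels and i.i.d.\ data, and memory is counted for one query point. For $q\geq2$ we assumed independent input coordinates. Bits were counted for scalar outputs; for a whole embedding a register holds an element of $\CG$, as in \citet{tamas2023}. We leave open the trade-off for dependent coordinates and for Markov data, and whether many query points can share their memory.

\appendix

\section*{Appendix A.}

Here we count the bits used by the estimator of Section 3.2.

\begin{lemma}\label{lem:bits}
In the scalar case, Theorem \ref{thm:rate} holds for a deterministic algorithm with at most $C_qM\log n$ bits.
\end{lemma}

\begin{proof}
In a draw of index $k$, replace $d_i(z_i,x_i)$ by the smallest element of $\{2^{-l}:0\leq l\leq2^{k_i}\}\cup\{\infty\}$ that is not below it. As $2^{k_i}\leq2n$, such a value takes $O(\log n)$ bits. Formula \eqref{eq:theta} and Lemma \ref{lem:draw} only use that the distances are measurable functions of the separate coordinates, so they remain valid. The rounding is monotone, hence the new radius is the rounded value of $\rho_i$. It is at most $2\rho_i+2^{-2^{k_i}}$ when $\rho_i\leq1$, and it bounds the true distance of the accepted input. So \eqref{eq:bias} holds for the new radii with a larger constant.

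Next, round the outputs and the averages $T_{k,m}$ to multiples of $1/n$. This changes $D_{k,m}$ by at most $2^{q+1}/n$, so B1 holds with $2\sigma$ in place of $\sigma$. All sums, including $\widehat\theta$, are now multiples of $1/n$ bounded by a fixed power of $n$. All indices and counters are integers bounded by such a power. Thus each of the $O_q(M)$ registers takes $O_q(\log n)$ bits.
\end{proof}

\section*{Appendix B.}

We used two standard inequalities, the Azuma--Hoeffding inequality \citep{hoeffding1963} and the variational bound for the divergence \citep[Section 4.9]{boucheron2013}.

\begin{lemma}\label{lem:azuma}
Let $\zeta_1,\dots,\zeta_K\in[-1,1]$ be adapted to a filtration, each with conditional mean at least $a$ given the past. Then $\PP\big(\sum_t\zeta_t\leq(a-y)K\big)\leq e^{-Ky^2/2}$ for all $y>0$.
\end{lemma}

\begin{lemma}\label{lem:dv}
For probability measures $\nu$ and $\nu_0$ and a bounded measurable function $\phi$,
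\[
\int\phi\dd\nu\leq\mathrm{KL}(\nu\,\|\,\nu_0)+\log\int e^{\phi}\dd\nu_0.
\]
\end{lemma}

\begin{thebibliography}{99}
\small

\bibitem[Assadi and Wang(2020)]{assadi2020} S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. In {\em STOC}, 2020.

\bibitem[Boucheron et~al.(2013)]{boucheron2013} S. Boucheron, G. Lugosi and P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Braverman et~al.(2020)]{braverman2020} M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. In {\em FOCS}, 2020.

\bibitem[Braverman et~al.(2021)]{braverman2021} M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. In {\em FOCS}, 2021.

\bibitem[Brown and Low(1996)]{brown1996} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. {\em Annals of Statistics}, 24, 1996.

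\bibitem[Cai and Wei(2022)]{cai2022} T. T. Cai and H. Wei. Distributed nonparametric function estimation: optimal rate of convergence and cost of adaptation. {\em Annals of Statistics}, 50, 2022.

\bibitem[Comte and Marie(2020)]{comte2020} F. Comte and N. Marie. Bandwidth selection for the Wolverton--Wagner estimator. {\em Journal of Statistical Planning and Inference}, 207, 2020.

\bibitem[Donoho and Johnstone(1994)]{donoho1994} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika}, 81, 1994.

\bibitem[Feige et~al.(1994)]{feige1994} U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. {\em SIAM Journal on Computing}, 23, 1994.

\bibitem[Hoeffding(1963)]{hoeffding1963} W. Hoeffding. Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58, 1963.

\bibitem[Klutchnikoff(2014)]{klutchnikoff2014} N. Klutchnikoff. Pointwise adaptive estimation of a multivariate function. {\em Mathematical Methods of Statistics}, 23, 2014.

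\bibitem[Kpotufe and Garg(2013)]{kpotufe2013} S. Kpotufe and V. Garg. Adaptivity to local smoothness and dimension in kernel regression. In {\em NeurIPS}, 2013.

\bibitem[Kpotufe and Orabona(2013)]{orabona2013} S. Kpotufe and F. Orabona. Regression-tree tuning in a streaming setting. In {\em NeurIPS}, 2013.

\bibitem[Lepski(1990)]{lepski1990} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. {\em Theory of Probability and Its Applications}, 35, 1990.

\bibitem[Li et~al.(2022)]{li2022} Z. Li, D. Meunier, M. Mollenhauer and A. Gretton. Optimal rates for regularized conditional mean embedding learning. In {\em NeurIPS}, 2022. arXiv:2208.01711.

\bibitem[Liautaud et~al.(2026)]{liautaud2026} P. Liautaud, P. Gaillard and O. Wintenberger. High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747, 2026.

\bibitem[Malloy and Nowak(2014)]{malloy2014} M. L. Malloy and R. D. Nowak. Sequential testing for sparse recovery. {\em IEEE Transactions on Information Theory}, 60, 2014.

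\bibitem[Mokkadem et~al.(2009)]{mokkadem2009} A. Mokkadem, M. Pelletier and Y. Slaoui. Revisiting R\'ev\'esz's stochastic approximation method for the estimation of a regression function. {\em ALEA}, 6, 2009.

\bibitem[Neumann and von Sachs(1997)]{neumann1997} M. H. Neumann and R. von Sachs. Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. {\em Annals of Statistics}, 25, 1997.

\bibitem[Park and Muandet(2020)]{park2020} J. Park and K. Muandet. A measure-theoretic approach to kernel conditional mean embeddings. In {\em NeurIPS}, 2020. arXiv:2002.03689.

\bibitem[R\'ev\'esz(1977)]{revesz1977} P. R\'ev\'esz. How to apply the method of stochastic approximation in the non-parametric estimation of a regression function. {\em Mathematische Operationsforschung und Statistik, Series Statistics}, 8, 1977.

\bibitem[Shamir(2014)]{shamir2014} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In {\em NeurIPS}, 2014.

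\bibitem[Song et~al.(2009)]{song2009} L. Song, J. Huang, A. Smola and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. In {\em ICML}, 2009.

\bibitem[Spokoiny(1996)]{spokoiny1996} V. G. Spokoiny. Adaptive hypothesis testing using wavelets. {\em Annals of Statistics}, 24, 1996.

\bibitem[Steinhardt and Duchi(2015)]{steinhardt2015} J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. In {\em COLT}, 2015.

\bibitem[Szab\'o and van Zanten(2020)]{szabo2020} B. Szab\'o and H. van Zanten. Adaptive distributed methods under communication constraints. {\em Annals of Statistics}, 48, 2020.

\bibitem[Tam\'as and Cs\'aji(2023)]{tamas2023} A. Tam\'as and B. Cs. Cs\'aji. Recursive estimation of conditional kernel mean embeddings. arXiv:2302.05955, 2023.

\bibitem[Zhang and Lei(2023)]{zhang2023} T. Zhang and J. Lei. Online estimation with rolling validation: adaptive nonparametric estimation with streaming data. arXiv:2310.12140, 2023.

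\end{thebibliography}

\end{document}
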